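# Sharp Conservative Bounds on the Failure Probabilities of Binary Classifiers Under Reversible Markov Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Conservative Bayesian inference* (CBI) can bound a classifier's failure probability from one prior number, the probability of the test outcome. Salako proved this for Bernoulli trials and asked about more general processes. We determine how far such bounds extend when demands form a stationary, reversible Markov chain, with no assumption on its size or mixing time. The evidence is that the classifier passed a test of $N$ demands allowing $k$ false positives and no false negatives. The prior probability of passing is at least $\mu=e^{-\Lambda}$. We prove finite-sample upper bounds and construct chains that attain them asymptotically. If $\mu\le e^{-2}$ and $1\ll(k+1)\Lambda\ll N$, the worst posterior probability of failure on the next demand is asymptotic to $(k+1)\Lambda/N$, against $O((k+\Lambda)/N)$ for Bernoulli trials. For false negatives the Bernoulli bound is $\Lambda/N$, whatever $k$ is. Under reversible demands the worst case is asymptotic to $1/(e\mu N)$ for fixed $\mu\le 1/e$ and $1\ll k<N$, and to $\sqrt{2k\Lambda}/N$ when $\ln(k+1)\ll\Lambda\ll k\ll N$. So an allowance for cheap failures can conceal costly ones.

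**Keywords:** reliability assessment, binary classification, conservative Bayesian inference, reversible Markov chains, entropy inequalities

## 1 Introduction

A classifier's failures are not equally costly. A *false positive* (FP) may be a nuisance, while a *false negative* (FN) may be an accident. An acceptance test can reflect this by tolerating some FPs and no FNs. What may an assessor claim about a classifier that passes?

Salako [12] showed that the prior probability of the test outcome is enough to bound posterior reliability and expected loss. His argument assumes Bernoulli trials, and he lists the treatment of more general processes as an outstanding challenge. The challenge matters because successive demands often resemble each other, as camera frames and network packets do. An assessor will rarely know how many hidden operating conditions there are, or how long they persist.

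We allow the demands to be any stationary reversible Markov chain. This includes independent demands, every stationary two-state model of failure clustering, and random walks on arbitrary weighted graphs of scenarios. The successes and failures need not be Markov of any finite order. Our contributions are as follows.

1. We bound the posterior probabilities of a failure, and of an FN, given a pass. The bounds depend only on the test length $N$, the allowance $k$, and a lower bound $\mu=e^{-\Lambda}$ on the prior probability of passing.
2. We show that $k$ and $\Lambda$, which essentially add for Bernoulli trials, now multiply. For $\mu\le e^{-2}$ and $1\ll(k+1)\Lambda\ll N$, the worst failure probability is asymptotic to $(k+1)\Lambda/N$. A two-state chain attains this, so hidden structure can do no further harm to first order.
3. We find a threshold for FNs. For fixed $\mu$ and $1\ll k<N$, the Bernoulli bound $\Lambda/N$ remains asymptotically valid if and only if $\mu\ge1/e$. Below that threshold the worst case is asymptotic to $1/(e\mu N)$.
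4. When $\ln(k+1)\ll\Lambda$ and $k+\Lambda\ll N$, we again find the exact leading term of the worst FN probability. It has order $(\Lambda+\sqrt{k\Lambda})/N$.
5. We give examples showing that the bound on the failure probability is false without reversibility, and false if one conditions on a full test record instead of a pass.

Section 2 discusses earlier work and section 3 defines the model. Section 4 solves the CBI problems, and section 5 draws out their implications for losses. Section 6 concludes. The appendices contain the proofs.

## 2 Critical Context and Related Work

CBI optimises a posterior measure over all priors that satisfy a partial specification [3]. In [12], the specification is $\mathbb E[U^k(1-U)^r]=\mu$, where $U$ is the unknown failure probability and $k$ failures and $r$ successes were observed. The largest posterior mean of $U$ is the larger root $u^*$ of $u^k(1-u)^r=\mu$.

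Later CBI work admits particular forms of dependence. Salako and Zhao [14, 15] bound posterior confidence under a two-state Markov model, given beliefs about its parameters. Salako and Muhammad [13] distinguish FPs from FNs, with theorems for independent demands and a three-state Markov sensitivity analysis. Muhammad and Salako [9] treat software whose reliability changes as it learns. Hidden Markov models have also been used in Bayesian reliability assessment [1]. To our knowledge, none of this work gives a worst case over unrestricted hidden state spaces. Concentration bounds for reversible chains [8], and classifier certificates for such chains [7], do not depend on the number of states. However, they need a spectral gap or a similar mixing parameter.

The closest mathematical results concern first visits, which is our case $k=0$. Stationary hitting times of reversible chains have a classical spectral representation [2]. Norris, Peres and Zhai [10] bound the probability of a first visit at a given time without using a gap. Sağlam [11] proved that $m_{t+2}\ge m_t^{1+2/t}$, where $m_t=\langle v,A^tu\rangle$ for a symmetric nonnegative matrix $A$ and nonnegative unit vectors $u,v$. Our upper bounds for $k=0$ are essentially a consequence of his theorem, and we claim no novelty there.

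For $k\ge1$ one must track a failure count, and the chain together with its count is not reversible. We adapt Sağlam's idea of lengthening a conditioned walk by a backward and a forward step, and averaging the entropy cost over positions. Two ingredients are added. The count is weighted at both ends, which restores symmetry under time reversal. For one of our estimates, steps are inserted only between successes, and we bound the cost of omitting the other positions. One of our weightings is the known square root of the counting matrix (see, for example, [5]). Uncertainty relations for counting observables [6] are related in spirit, but they concern long-time fluctuations and involve the chain's activity.

## 3 A Statistical Model of Dependent Classification

The demands $\ldots,\omega_0,\omega_1,\ldots$ form a stationary Markov chain on a standard Borel space $\mathbf\Omega$, with kernel $P$ and stationary law $\pi$. The chain is *reversible*: $\pi(dx)P(x,dy)$ is symmetric in $x$ and $y$. It need not be irreducible. Each demand is either classified correctly, or causes an FP, or causes an FN.

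Fix an integer $k\ge0$. Give demand $\omega_i$ the *score*

$$X_i=\begin{cases}0&\text{if it is classified correctly,}\\ 1&\text{if it causes an FP,}\\ k+1&\text{if it causes an FN,}\end{cases}$$

and put $S_n=X_1+\dots+X_n$. The classifier *passes* if $S_N\le k$. A test that counts all failures alike is covered by calling every failure an FP.

This class of models is closed under two operations.

- **Taking a prior.** Adjoin the unknown model parameter to the state, as a coordinate that never changes.
- **Randomising outcomes.** Adjoin an independent uniform random number to each demand. Outcomes may then be drawn independently, given a hidden reversible chain of *regimes*.

So the class includes every prior over such models, and every adjudicated or convex combination of diverse classifiers in the sense of [12]. Call this class $\mathcal D$.

For $\mu\in(0,1)$ put $\Lambda=\ln(1/\mu)$. For $x\ge k$ define

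$$I(x)=x-k-k\ln(x/k),$$

with $I(x)=x$ if $k=0$. Put $I(x)=0$ for $x<k$. Then $I$ is convex, and the Chernoff bound reads $\mathbb P(\mathrm{Bin}(N,u)\le k)\le e^{-I(Nu)}$. From $I(x)=\int_k^x(1-k/t)\,dt$ and $I(ke^y)\ge ky^2/2$ for $y\ge0$, we get, for $x\ge k$,

$$\max\{I(x),\sqrt{2kI(x)}\}\le x-k\le\min\{I(x)+\sqrt{2kI(x)},\ \sqrt{2xI(x)}\}.\tag{1}$$

Finally, let $\alpha_c=4^{-c}\binom{2c}{c}$ and $\Gamma=\sum_{c=0}^k\alpha_c^2$. Since $\alpha_c^2\le1/(2c+1)$, we have $1\le\Gamma\le1+\ln(k+1)$. Define $\Lambda'$, $\lambda>k$ and $\Delta$ by

$$\Lambda'=\Lambda+\ln\Gamma,\qquad I(\lambda)=\Lambda',\qquad\Delta=\lambda-k.$$

In asymptotic statements $N\to\infty$, and $k$ and $\mu$ may vary with $N$. We write $a\ll b$ for $a=o(b)$, and $a\sim b$ for $a/b\to1$.

## 4 Conservative Bayesian Assessment

First, here is the counterpart of Salako's bound for our evidence. Suppose the demands are independent given an unknown parameter, with failure probability $u$ and FN probability $v$. The likelihood of a pass is at most $e^{-I(Nu)}$, and also at most $e^{-Nv}$. If $\mathbb P(\text{pass})\ge\mu$, the reciprocal of the likelihood has posterior mean at most $1/\mu$. Jensen's inequality and (1) give

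$$\mathbb E[u\mid\text{pass}]\le\frac{k+\Lambda+\sqrt{2k\Lambda}}{N},\qquad \mathbb E[v\mid\text{pass}]\le\frac{\Lambda}{N}.\tag{2}$$

Neither bound extends to all of $\mathcal D$.

**Proposition 1.** *For $\mu\le e^{-2}$, let $U^*$ be the supremum in the problem*

$$\begin{aligned}\underset{\mathbb P\in\mathcal D}{\text{maximise}}\quad&\mathbb P(\text{failure on demand }N+1\mid\text{pass})\\ \text{subject to}\quad&\mathbb P(\text{pass})\ge\mu.\end{aligned}$$

**Solution:** Appendix B proves that, if $N>2\lambda+2$,

$$U^*\le\frac{(k-1)\Lambda+2\Delta}{N-2\lambda-2}.\tag{3}$$

Appendix C proves that, if $1\ll(k+1)\Lambda\ll N$, this bound is asymptotically attained by a two-state chain, and

$$U^*\sim\frac{(k+1)\Lambda}{N}.\qquad\blacksquare$$

In the extremal chain, FPs come in long bursts. A burst that begins during the last $k$ test demands does not prevent a pass, and is still running when operation starts.

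For example, take $N=10^6$, $k=100$ and $\mu=0.01$. The Bernoulli bound (2) is below $1.4\times10^{-4}$, whereas $4.3\times10^{-4}\le U^*\le5.4\times10^{-4}$. An assessor with $\mu>e^{-2}$ may still use (3), evaluated at $\mu=e^{-2}$.

For the costly failures, define

$$\psi(\mu)=\begin{cases}\ln(1/\mu)&\text{if }\mu\ge1/e,\\ 1/(e\mu)&\text{if }\mu\le1/e.\end{cases}$$

**Proposition 2.** *For $\mu\in(0,1)$, let $V^*$ be the supremum in the problem*

$$\begin{aligned}\underset{\mathbb P\in\mathcal D}{\text{maximise}}\quad&\mathbb P(\text{FN on demand }N+1\mid\text{pass})\\ \text{subject to}\quad&\mathbb P(\text{pass})\ge\mu.\end{aligned}$$

**Solution:** Appendix B proves the two bounds

$$V^*\le\frac{\psi(\mu)}{N-2\Lambda-2},\qquad V^*\le\frac{\Delta}{N-2\lambda-2},\tag{4}$$

each valid when its denominator is positive. Appendix D proves that each is asymptotically attained:

- **(a)** if $k<N$ and $k\mu^2/(1+\Lambda)\to\infty$, then $V^*\sim\psi(\mu)/N$;
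- **(b)** if $k\ge1$, $\ln(k+1)\ll\Lambda$ and $k+\Lambda\ll N$, then $V^*\sim\Delta/N$. $\blacksquare$

Three cases illustrate this result.

- If the test ignores FPs, take $k=0$ and regard FPs as correct. Then $V^*\le\Lambda/(N-2\Lambda-2)$, and dependence costs almost nothing.
- If the test caps FPs at a large $k$, and has the same fixed $\mu<1/e$, then $\ln(1/\mu)$ is replaced by $1/(e\mu)$. At $\mu=0.01$ this is an eightfold increase.
- If $\ln(k+1)\ll\Lambda\ll k\ll N$, then $V^*\sim\sqrt{2k\Lambda}/N$ by (1). This is asymptotically the margin by which the first bound in (2) exceeds $k/N$. The whole margin can become FN probability.

In the extremal chains, the classifier is sometimes *noisy*, making only FPs, and sometimes *quiet*, making only FNs. A wholly noisy test is likely to exceed the FP allowance, and a long quiet spell is likely to reveal an FN. A pass therefore favours short quiet spells at the ends of the test, including one that has just begun.

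### 4.1 Why the Assumptions Are Needed

**Reversibility.** Let $k<N$. Consider two stationary chains that rotate deterministically around cycles. The first has $N+1$ demands, of which $k+1$ cause FPs. It passes exactly when the next demand causes an FP. The second has $N$ demands, of which $k$ cause FPs. It always passes, and then fails with probability $k/N$. All other demands are classified correctly.

For $\mu\ge(k+1)/(N+1)$, give the first chain prior weight $(1-\mu)(N+1)/(N-k)$ and the second chain the rest. Then $\mathbb P(\text{pass})=\mu$, and the posterior failure probability is $(k+1-\mu)/(N\mu)$. So without reversibility, the factor $\Lambda$ in Proposition 1 can become about $e^\Lambda$.

**Conditioning on a pass.** Our bounds are averages over passing records, whereas [12] conditions on one record. This difference cannot be avoided. In the chain of appendix C, fix $k\ge1$ and $\Lambda=2$. The record consisting of $N-k$ successes followed by $k$ FPs has probability of order $1/N$. Yet it is followed by a failure with probability tending to 1.

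## 5 Implications for the Loss-size vs Reliability Trade-off

As in [12], normalise losses so that an FN costs 1 and an FP costs $l_{fp}\le1$.

**Corollary 1.** *Let $\mu\le e^{-2}$. Over all $\mathbb P\in\mathcal D$ with $\mathbb P(\text{pass})\ge\mu$, the worst posterior expected loss $L^*$ on the next demand satisfies*

$$\max\{l_{fp}U^*,V^*\}\le L^*\le l_{fp}U^*+(1-l_{fp})V^*.$$

*Also, every such $\mathbb P$ satisfies $\mathbb P(\text{the next }n\text{ demands succeed}\mid\text{pass})\ge1-nU^*$.*

*Proof.* The loss is $l_{fp}\mathbf 1_{\text{failure}}+(1-l_{fp})\mathbf 1_{\text{FN}}$, which is at least each of $l_{fp}\mathbf 1_{\text{failure}}$ and $\mathbf 1_{\text{FN}}$. For the second claim, suppose the first failure after a passed test is on demand $N+j$. Then the $N$ demands preceding that failure also form a passed test. Use stationarity and sum over $j\le n$. ∎

For instance, let $\ln(k+1)\ll\Lambda\ll k$ and $k\Lambda\ll N$. Then $L^*$ is within a factor $2+o(1)$ of

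$$\frac{l_{fp}k\Lambda+\sqrt{2k\Lambda}}{N},$$

while (2) gives at most $(1+o(1))(l_{fp}k+\Lambda)/N$ for Bernoulli trials. Bursts of cheap failures dominate when $l_{fp}\gg(k\Lambda)^{-1/2}$. Concealed costly failures dominate when $l_{fp}\ll(k\Lambda)^{-1/2}$.

## 6 Conclusions

The prior probability of passing a test supports useful claims even when demands are strongly dependent, provided they form a stationary reversible Markov chain. The claims are weaker than their Bernoulli counterparts. In the ranges given in Propositions 1 and 2, our examples show that even their leading constants cannot be improved without further assumptions.

Some cases remain open. We have not found the sharp constant for the failure probability when $\mu>e^{-2}$, or when $(k+1)\Lambda$ stays bounded. For FNs there is a transition range, with $\Lambda$ comparable to $\ln(k+1)$, that Proposition 2 covers only in part. Tests that trade FPs against FNs within one loss budget also deserve study.

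## 7 Appendices

### A An Entropy Inequality for Walks with a Failure Count

Let $n\ge2$ and $m\ge0$ be integers. Let $h:\mathbb Z\to[0,\infty)$ vanish outside $\{0,\dots,m\}$. Put

$$\varphi(s)=\sum_c h(c)h(m-s-c),\qquad H=\sum_c h(c)^2,\qquad Z=\mathbb E\varphi(S_n).$$

Assume $Z>0$, and let $D=Z\ln(H/Z)$. For a measurable set $G$ of demands, let $g_i=\mathbf 1\{\omega_i,\omega_{i+1}\in G\}$ and

$$R=\sum_{i=1}^{n-1}\mathbb E\big[g_i\,\varphi(S_n)-g_{i+1}\,\varphi(S_{n+2}-X_{i+1}-X_{i+2})\big].$$

**Lemma 1.**

*(a) If $G$ contains every demand of score at most $m$, then $R\le2D$.*

*(b) If $G$ is the set of correctly classified demands, then for every $\theta>1$,*

$$R\le\frac{2}{\theta-1}\big[\theta D+mZ(\theta\ln\theta-\theta+1)\big].$$

*Proof.* **Step 1: a weighted counter.** Let $\nu$ be the product of the law of $(\omega_1,\dots,\omega_n)$ with counting measure on a variable $C_0\in\mathbb Z$. Put $C_i=C_0+S_i$. By translation invariance, $\nu$ has the same product form in the coordinates $(\omega,C_i)$, for each $i$. Define the measure

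$$Q=h(C_0)\,h(m-C_n)\,\nu.$$

It has total mass $Z$ and is supported on $\{S_n\le m\}$. We write $Q[\cdot]$ and $\nu[\cdot]$ for integrals.

Let $w_j(x,c)=\mathbb E[h(c-S_j)\mid\omega_0=x]$. For $1\le i\le n$ put

$$F_i=w_{n-i}(\omega_i,m-C_i),\qquad B_i=w_{i-1}(\omega_i,C_{i-1}).$$

Thus $F_n=h(m-C_n)$ and $B_1=h(C_0)$. By reversibility and the Markov property, the marginals of $Q$ have the following densities with respect to those of $\nu$:

- $(\omega_i,C_i)$ has density $B_iF_i$;
- $(\omega_i,\omega_{i+1},C_i)$ has density $B_iF_{i+1}$.

So $B_i,F_i>0$ holds $Q$-almost everywhere. Their logarithms are $Q$-integrable, because $B_i$ and $F_i$ are bounded and $B_iF_i=0$ unless $0\le C_i\le m$. For $1\le i<n$ define

$$\xi_i=\ln(F_{i+1}/F_i),\qquad\xi_i'=\ln(B_i/B_{i+1}).$$

The reversal $(\omega_i,C_i)\mapsto(\omega_{n+1-i},\,m-C_{n-i})$ preserves $\nu$ and $Q$. It exchanges $F_i$ with $B_{n+1-i}$, $\xi_i$ with $\xi'_{n-i}$, and $g_i$ with $g_{n-i}$.

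**Step 2: the total entropy.** By this symmetry, $Q[\ln F_n]=Q[\ln B_1]$. Also $Q[B_1/F_1]\le\nu[B_1^2]=H$. Telescoping and Jensen's inequality give

$$\sum_iQ[\xi_i]=Q[\ln(B_1/F_1)]\le Z\ln(H/Z)=D.\tag{5}$$

For any measurable set $E$ of demands, the two densities give

$$Q[\mathbf 1_E(\omega_i)e^{-\xi_i}]\le\nu[\mathbf 1_E(\omega_i)B_iF_i]=Q[\mathbf 1_E(\omega_i)].\tag{6}$$

**Step 3: two extra demands.** In the same way,

$$Q[g_ie^{-\xi_i-\xi_i'}]\le\nu[g_iF_iB_{i+1}]=\iint_{G\times G}\pi(dx)P(x,dy)\sum_c w_{n-i}(x,m-c)\,w_i(y,c).$$

The measure $\pi(dx)P(x,dy)$ is symmetric, so we may read $y$ as $\omega_{i+1}$ and $x$ as $\omega_{i+2}$. Then $w_i$ accounts for the $i$ earlier demands and $w_{n-i}$ for the $n-i$ later ones. Since $\sum_ch(c-s)h(m-c-s')=\varphi(s+s')$, the right side equals

$$\mathbb E[g_{i+1}\varphi(S_{n+2}-X_{i+1}-X_{i+2})].$$

Also $Q[g_i]=\mathbb E[g_i\varphi(S_n)]$. Using $1-e^{-t}\le t$, and then the reversal,

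$$R\le\sum_iQ[g_i(\xi_i+\xi'_i)]=2\sum_iQ[g_i\xi_i].\tag{7}$$

In case (a), $g_i=1$ holds $Q$-almost everywhere, and (5) finishes the proof.

**Step 4: the omitted positions.** In case (b), write

$$g_i=1-\mathbf 1\{X_i>0\}-e_i,\qquad e_i=\mathbf 1\{X_i=0<X_{i+1}\}.$$

From $\xi_i\ge1-e^{-\xi_i}$ and (6), we have $Q[\mathbf 1\{X_i>0\}\xi_i]\ge0$. For every real $t$,

$$-(\theta-1)t\le(t+e^{-t}-1)+(\theta\ln\theta-\theta+1),$$

since the difference of the two sides is minimised, and vanishes, at $t=-\ln\theta$. Both brackets are nonnegative. By (5) and (6), $\sum_iQ[\xi_i+e^{-\xi_i}-1]\le D$. Moreover, $\sum_ie_i\le m$ on the support of $Q$. Hence

$$-(\theta-1)\sum_iQ[e_i\xi_i]\le D+mZ(\theta\ln\theta-\theta+1).$$

Substituting these estimates and (5) into (7) proves (b). ∎

### B The Upper Bounds

Write $M_j=\mathbb P(S_j\le k)$. The next lemma bounds the hazard rate of the time at which the allowance is first exceeded.

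**Lemma 2.** *Suppose $n>2k+1$ and $M_n\ge\mu$. Then*

$$(n-1-2k)\big(\mathbb P(S_n\le m)-\mathbb P(S_{n+2}\le m)\big)\le2\Delta M_n$$

*for $m=k$. If $k\ge1$ and $\Lambda\ge1$, this also holds for $m=k-1$.*

*Proof.* Apply Lemma 1 with $G$ the correctly classified demands, and $h(c)=\alpha_c$ for $0\le c\le m$. As $\sum_c\alpha_cx^c=(1-x)^{-1/2}$, we have $\varphi(s)=\mathbf 1\{s\le m\}$ for $s\ge0$. Also $H\le\Gamma$. We may assume that $Z=\mathbb P(S_n\le m)$ is positive.

Shift the first term of $R$ by one demand, using stationarity. This gives

$$R=\mathbb E\Big[\mathbf 1\{X_2+\dots+X_{n+1}\le m<S_{n+2}\}\sum_{i=2}^ng_i\Big].$$

On the event shown, at most $k$ of the demands $2,\dots,n+1$ fail, so $\sum_{i=2}^ng_i\ge n-1-2k$. The event has probability $\mathbb P(S_n\le m)-\mathbb P(S_{n+2}\le m)$. It remains to show that $R\le2\Delta M_n$.

We have $D\le\Lambda'M_n$. This is immediate for $m=k$. For $m=k-1$ it follows from $Z\le M_n$ and

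$$Z\ln(\Gamma/Z)\le Z\Lambda'+Z\ln(M_n/Z)\le Z\Lambda'+(M_n-Z)\le\Lambda'M_n.$$

If $k=0$, then $\Delta=\Lambda'$ and Lemma 1(a) applies. Otherwise, use Lemma 1(b) with $\theta=\lambda/k$. Since $\Lambda'=k(\theta-1-\ln\theta)$,

$$\theta\Lambda'+k(\theta\ln\theta-\theta+1)=k(\theta-1)^2.$$

Therefore $R\le2k(\theta-1)M_n=2\Delta M_n$. ∎

**Lemma 3.** *Suppose $k\ge2$, $n\ge4$, $\Lambda\ge2$ and $M_n\ge\mu$. Put $K=k-1$ and $Z_j=\mathbb E(K-S_j)_+$. Then*

$$(n-3)(Z_n-Z_{n+2})\le2K\Lambda M_n.$$

*Proof.* We may assume $Z_n>0$. Apply Lemma 1(a) with $m=K-1$, with $h=1$ on $\{0,\dots,m\}$, and with $G$ the demands that cause no FN. Then $\varphi(s)=(K-s)_+$ and $H=K$. Writing $s=S_{n+2}$, every path satisfies

$$\sum_{i=1}^{n-1}g_{i+1}\varphi(s-X_{i+1}-X_{i+2})\le(n-3)\varphi(s)+2K\,\mathbf 1\{s\le k\}.$$

To check this, consider three cases.

- If $s\le K$, the left side is at most $(n-1)\varphi(s)+2s$, and $s=K-\varphi(s)$.
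- If $s=K+1=k$, the left side is at most the number of adjacent pairs of FPs, which is at most $K$.
- If $s\ge K+2$, the left side is zero.

Take expectations, and put $z=Z_n/K\le M_n$. Lemma 1(a) and $M_{n+2}\le M_n$ give

$$(n-3)(Z_n-Z_{n+2})\le2K\big[z\ln(1/z)+M_n-z\big].$$

As before, $z\ln(1/z)\le z\Lambda+M_n-z$. So the bracket is at most $z\Lambda+2(M_n-z)\le\Lambda M_n$. ∎

**Proof of the second bound in (4).** Take $n=N-1$. Then $n>2k+1$ and $M_n\ge M_N\ge\mu$. Rearranging Lemma 2 with $m=k$, and using $M_{n+2}\le M_N$, gives

$$\frac{M_n}{N-2k-2}\le\frac{M_N}{N-2\lambda-2}.\tag{8}$$

Let $v_j=\mathbb P(S_j\le k,\ \text{FN on demand }j+1)$. Dropping the first demand and using stationarity shows that $v_j$ is nonincreasing. Also $v_j\le M_j-M_{j+1}$. By Lemma 2 and (8),

$$2v_N\le v_{N-1}+v_N\le M_n-M_{n+2}\le\frac{2\Delta M_N}{N-2\lambda-2}.$$

Divide by $2M_N$. ∎

**Proof of the first bound in (4).** Let $M\ge\mu$ be the probability of no FN during the test. If $M=1$, then $v_N=0$. Otherwise, regard FPs as correct and apply the bound just proved, with allowance $0$ and with $M$ in place of $\mu$. This gives

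$$v_N\le\mathbb P(\text{the first FN is on demand }N+1)\le\frac{M\ln(1/M)}{N-2\Lambda-2}.$$

The maximum of $M\ln(1/M)$ over $[\mu,1]$ is $\mu\psi(\mu)$. Divide by $M_N\ge\mu$. ∎

**Proof of (3).** Let $a_j=\mathbb P(S_j\le k,\ \text{failure on demand }j+1)$, which is also nonincreasing. A failure from a total score $s\le k$ lowers $\Phi(s)=(k+1-s)_+$ by at least 1. So, again with $n=N-1$,

$$2a_N\le\mathbb E\Phi(S_n)-\mathbb E\Phi(S_{n+2}).$$

For $k\ge1$ and integers $s\ge0$,

$$\Phi(s)=(k-1-s)_++\mathbf 1\{s\le k-1\}+\mathbf 1\{s\le k\}.$$

Apply Lemma 3 to the first term, which vanishes if $k=1$, and Lemma 2 to the other two. Since $n-3\ge N-2k-2$,

$$a_N\le\frac{((k-1)\Lambda+2\Delta)M_n}{N-2k-2}.$$

For $k=0$ the same inequality follows from Lemma 2 alone, since then $\Delta=\Lambda$. Now use (8). ∎

### C Bursts of False Positives

We complete the solution of Proposition 1. Put $\delta=\sqrt{(k+1)\Lambda/N}$, which tends to 0. By (1), the numerator of (3) is at most

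$$(k+1)\Lambda+2\ln\Gamma+2\sqrt{2k\Lambda'}.$$

This is $(1+o(1))(k+1)\Lambda$, because $\Lambda\ge2$ and $(k+1)\Lambda\to\infty$. Also $\lambda=o(N)$. So only the lower bound remains.

Use a stationary chain with two states, "correct" and "FP". It enters the FP state with probability $p=(1-2\delta)\Lambda/N$ and leaves it with probability $\beta=1/(N\delta)$. Such a chain is reversible. The failure-free record has probability $P_0=(1+p/\beta)^{-1}(1-p)^{N-1}$. For $\delta<1/2$,

$$\ln\frac1{P_0}\le\frac p\beta+\frac{Np}{1-p}\le(1-2\delta)\Lambda\Big(\delta+\frac1{1-\delta^2}\Big)\le\Lambda.$$

Hence $\mathbb P(\text{pass})\ge\mu$.

The probability of any passing record is $P_0$ times one factor for each maximal run of FPs. For a run of length $j\le k$, the factor is

$$\frac{p\beta(1-\beta)^{j-1}}{(1-p)^{j+1}}\le2p\beta\quad\text{in the interior},\qquad\frac{p(1-\beta)^{j-1}}{(1-p)^j}\le2p\quad\text{at either end}.$$

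Here we used $(k+1)p\le\delta^2$. Summing over the positions and lengths of runs,

$$\mathbb P(\text{pass})\le P_0(1+2kp)^2(1+2kp\beta)^N.$$

For each $0\le j\le k$, consider $N-j$ successes followed by $j+1$ FPs. This sequence passes and then fails, and has probability at least $P_0\,p(1-k\beta)$. Therefore

$$U^*\ge(k+1)\,p\,(1-k\beta)\,e^{-4kp-2Nkp\beta}.\tag{9}$$

Each of $k\beta$, $kp$ and $Nkp\beta$ is at most $\delta$. So $U^*\ge(1-O(\delta))(k+1)\Lambda/N$. ∎

The numerical lower bound in section 4 is (9) with $p=4.5\times10^{-6}$ and $\beta=5\times10^{-5}$, for which $P_0>0.01$.

### D Concealed False Negatives

Both constructions use a stationary birth-and-death chain of regimes $J_i$, which is reversible. Outcomes are independent given the regimes. In both cases (4) supplies the matching upper bound.

#### D.1 Proof of Proposition 2(a)

The assumptions give $2\Lambda<\ln N$ eventually. By passing to subsequences, we may assume that $\mu$ converges. If its limit is at least $1/e$, use independent demands with no FPs and with FN probability $1-\mu^{1/N}\sim\Lambda/N\sim\psi(\mu)/N$.

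Suppose instead that the limit is below $1/e$, so that eventually $1\le\Lambda\le k$. Put

$$b=(k\mu^2/\Lambda)^{1/8}\to\infty,\qquad\rho=\frac bN,\qquad q=\frac{b^2}{\mu N}.$$

Then $q\le\sqrt k/N\to0$, $Nq\to\infty$ and $\rho/q\to0$. There are two regimes.

- Regime 0 produces an FP with probability $p$ and no FNs. It moves to regime 1 with probability $1/N$.
- Regime 1 produces an FN with probability $q$ and no FPs. It moves to regime 0 with probability $\rho$.

The whole test lies in regime 0 with probability $\frac b{b+1}(1-1/N)^{N-1}\to1/e$. Since $k<N$, we can choose $p$ so that the probability of staying in regime 0 and passing is exactly $\mu$.

**Other ways of passing are negligible.** Suppose the test first meets regime 1 on demand $i$. For each $i\ge2$ this has probability at most $1/N$. That visit ends without an FN with probability at most $\rho/q$. It lasts to demand $N$ without an FN with probability at most $(1-q)^{N-i+1}$. Hence

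$$\mu\le\mathbb P(\text{pass})\le\mu+\frac\rho q+(1-q)^N+\frac1{Nq}\le\mu+\frac{b+2}{Nq}=(1+o(1))\mu.$$

**A short quiet spell secures a pass.** The Chernoff bound gives $I(Np)\le\Lambda$, so $Np\le k+3\sqrt{k\Lambda}$ by (1). Let $\tau=\lceil bN\sqrt{\Lambda/k}\rceil$. Then $q\tau\le q+1/b\to0$, and in particular $\tau=o(N)$. For $j\ge\tau$,

$$(N-j)p\le k-(b-3)\sqrt{k\Lambda}.$$

By Chebyshev's inequality, $\mathbb P(\mathrm{Bin}(N-j,p)\le k)\to1$ uniformly over $\tau\le j<N$.

Now consider $N-j$ demands in regime 0 followed by $j+1$ demands in regime 1, of which only the last causes an FN. With $x=(1-\rho)(1-q)$, these disjoint events give

$$\mathbb P(\text{pass, then FN})\ge\frac{1-o(1)}{eN}\sum_{j=\tau}^{N-1}qx^j\ge\frac{1-o(1)}{eN}\cdot\frac{q(x^\tau-x^N)}{q+\rho}=\frac{1-o(1)}{eN}.$$

Dividing by $\mathbb P(\text{pass})$ gives $V^*\ge(1-o(1))/(e\mu N)$. ∎

#### D.2 Proof of Proposition 2(b)

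Here we need almost every passed test to end in a quiet regime. We use a ladder of quiet regimes whose crossing time is concentrated, a familiar device for hitting times (compare [10, Claim 4.1]). Each quiet spell improves the chance of passing, but can last only a limited time. A passing test therefore tends to have one at each end.

**The chain.** The assumptions and (1) give $\Lambda\to\infty$, $\Lambda'\sim\Lambda$, $\Delta\ge\Lambda$, $\ln\lambda=o(\Lambda)$ and $\lambda=o(N)$. Fix $\delta\in(0,1)$. Choose $\varepsilon\to0$ so slowly that $\varepsilon^2\Lambda/\ln\lambda\to\infty$. Put

$$m=\lceil\varepsilon\Lambda\rceil,\quad r=\frac\Delta N,\quad\tau=\Big\lfloor\frac{3m}{4r}\Big\rfloor,\quad n=N-2\tau,\quad\lambda_1=k+(1-\delta)\Delta,\quad p=\frac{\lambda_1}n.$$

Then $m\to\infty$, $r\to0$ and $n\sim N$. Define $z\in(0,1)$ by $pz/(1-p+pz)=k/n$, and set

$$a=1-p+pz=1-\frac{\lambda_1-k}{n-k},\qquad\gamma=r\varepsilon(1-2\varepsilon),\qquad q=1-ae^\gamma.$$

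Both $1-a$ and $q$ are asymptotic to $(1-\delta)r$. The regimes are $0,\dots,m$, with the following probabilities. With the remaining probabilities the regime stays put and the demand succeeds.

| Regime | Move up | Move down | FP | FN |
|---|---|---|---|---|
| $0$ | $1/N$ | $0$ | $p$ | $0$ |
| $1,\dots,m-1$ (the ladder) | $2r$ | $r$ | $0$ | $q$ |
| $m$ | $0$ | $r$ | $0$ | $1$ |

Detailed balance gives $\pi_j/\pi_0=2^{j-1}/\Delta$ for $j\ge1$, so $\pi_0\ge2^{-m}$. Let $W=\pi_0z^{-k}a^N$.

**Passing and ending in regime 0.** Let $T_i$ count the ladder regimes among $J_1,\dots,J_i$. The process

$$Y_i=e^{\gamma T_{i-1}-\varepsilon J_i}\,\mathbf 1\{J_1,\dots,J_{i-1}\ne m\}$$

is a supermartingale. This is clear at regimes $0$ and $m$. On the ladder it follows from

$$e^\gamma\big(1+2r(e^{-\varepsilon}-1)+r(e^\varepsilon-1)\big)\le e^\gamma(1-\gamma)\le1.$$

The indicator of a pass is at most $z^{\#\mathrm{FP}-k}\mathbf 1\{\text{no FN}\}$. Given the regimes, this has mean $z^{-k}a^Ne^{\gamma T_N}$ if the test avoids regime $m$, and mean 0 otherwise. By reversibility,

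$$\mathbb P(\text{pass},J_N=0)=\mathbb P(\text{pass},J_1=0)\le We^{\varepsilon m}\,\mathbb E[Y_{N+1}\mid J_1=0]\le We^{\varepsilon m}.\tag{10}$$

**Passing with a quiet spell at each end.** Let $d=\lfloor N/\lambda\rfloor\le1/r$. Consider a walk on $\mathbb Z$ that starts at 1, moves up with probability $2r$ and moves down with probability $r$. It never hits 0 with probability $1/2$. Over $\tau+d$ steps its mean displacement is at most $3m/4+1$ and its variance is $O(m)$. By Kolmogorov's maximal inequality, it reaches $m$ in that time with probability $O(1/m)$. So for large $N$ it stays on the ladder for $\tau+d$ steps with probability at least $1/3$.

For integers $i,j\in[\tau,\tau+d)$, consider the event that the first $i$ and last $j$ test demands lie on the ladder, and all the others lie in regime 0. These $d^2$ events are disjoint. Running the chain outwards from the middle stretch shows that each has probability at least

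$$\pi_0(1-1/N)^{N-1}\Big(\frac1{3N}\Big)^2\ge\frac{\pi_0}{27N^2}.$$

Given any of them, at most $n$ test demands lie in regime 0. So the probability of passing is at least

$$(1-q)^{2\tau+2d}\,\mathbb P(\mathrm{Bin}(n,p)=k)=(1-q)^{2d}\,e^{2\gamma\tau}z^{-k}a^N\,\mathbb P(\mathrm{Bin}(n,k/n)=k).$$

By Stirling's formula, the last probability is at least a positive constant times $k^{-1/2}$. Also $(1-q)^{2d}$ is bounded away from 0, and $d/N\sim1/\lambda$. Finally, $2\gamma\tau\sim\frac32\varepsilon m$ and $\ln\lambda=o(\varepsilon m)$. Thus, for a constant $c>0$,

$$\mathbb P(\text{pass})\ge c\,\lambda^{-5/2}\,We^{2\gamma\tau}=We^{(3/2+o(1))\varepsilon m}.\tag{11}$$

**The prior constraint holds.** From the definitions of $z$ and $a$,

$$-\ln(z^{-k}a^n)=k\ln\frac k{\lambda_1}+(n-k)\ln\frac{n-k}{n-\lambda_1}\le I(\lambda_1)+\frac{(\lambda_1-k)^2}{n-\lambda_1}.$$

By (1), $(\lambda_1-k)^2\le2\lambda_1I(\lambda_1)$, so the right side is $(1+o(1))I(\lambda_1)$. Convexity gives $I(\lambda_1)\le(1-\delta)\Lambda'$. Moreover, $-\ln(\pi_0a^{2\tau})=O(m)=o(\Lambda)$. Hence $W\ge\mu$ for large $N$, and (11) gives $\mathbb P(\text{pass})\ge\mu$.

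**Conclusion.** By (10) and (11), $\mathbb P(J_N=0\mid\text{pass})\to0$. From any other regime, the next regime is nonzero with probability at least $1-r$. The next demand then causes an FN with probability at least $q$. Therefore

$$V^*\ge(1-o(1))(1-\delta)\frac\Delta N.$$

As $\delta$ was arbitrary, this matches the second bound in (4). ∎
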